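\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\BB}{\mathbb B}

\title{Programming Best-Response Dynamics through the Update Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a field of noisy sensors, each of which switches once to the majority label of its neighbors. Balcan et al.\ showed that a random update order removes the noise and that a bad order can erase the target. We ask what else an order can do, if it is fixed before the target, the sensor positions and the readings are known. For halfspaces and polynomial threshold functions in dimension at least two, we give an exact answer: a continuous map from targets to labelings can be carried out by an order, to arbitrary accuracy, if and only if it is monotone and odd. In particular, one fixed order leaves almost every sensor wrong for every halfspace through the origin. We also show that a well-chosen order removes noise of rate $1/2-\gamma$ using $O(1/\gamma^2)$ sensors in total, which is optimal, with only $\mathrm{polylog}(1/\gamma)$ neighbors per sensor. A simultaneous round and a random order both need polynomially many neighbors.
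\end{abstract}

\section{Introduction}

Local majority voting is a cheap way to prepare noisy data for a learning algorithm. In the model of Balcan, Berlind, Blum, Cohen, Patnaik and Song~\cite{BBB}, sensors are scattered in a ball and each holds a noisy label of an unknown halfspace. The sensors best-respond in a consensus game with their neighbors, and a distant center then queries a few of them. With noise rate $1/2-\gamma$ and about $1/\gamma^2$ neighbors per sensor, one move each corrects almost all labels, provided the moves are simultaneous or randomly ordered. If they instead sweep across the ball from the negative side, all labels become negative.

The order of moves therefore acts as a program that turns the target into a final labeling, and \cite{BBB} exhibits two programs. Our question is which programs exist. We give the programmer little to work with. It may only publish a \emph{timetable} that assigns a time slot to each location, without knowing the target, the readings or where the sensors have landed. Every sensor stores one bit and takes one ordinary majority vote.

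Two restrictions are evident. Raising some readings cannot lower a final label, and negating all readings negates the outcome. Theorem~\ref{thm:main} shows that, for continuous maps, there are no others. This is bad news if the timetable is hostile. A constant labeling at least looks like a failure, but a timetable can also replace every halfspace through the origin by a clean copy of its complement.

A friendly timetable can use the same power. Theorem~\ref{thm:best} shows that it can denoise as soon as the network as a whole has enough information, up to a constant factor, even when each neighborhood has almost none. The number of neighbors required falls from order $1/\gamma^2$ to $\mathrm{polylog}(1/\gamma)$. A timetable can also re-encode the target so that, in fixed dimension, random queries achieve the logarithmic label complexity that \cite{BBB} obtains by active learning (Section~\ref{sec:passive}).

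\subsection{Related Work}

The closest results are Theorems 2--4 of \cite{BBB}, described above. Our wires in Section~\ref{sec:compute} are a steerable version of the wave in their Theorem 3. A similar growth mechanism appears in bootstrap percolation on random geometric graphs~\cite{FS}. Manipulation of majority dynamics through the order has been studied on general graphs, with a scheduler who sees the initial opinions and favors one of them~\cite{ACFGP,BE}. Majority automata are known to simulate circuits~\cite{Moore,MR}, and asynchronous schedules can add to their power~\cite{GM,RT}. Those constructions encode the circuit in the graph or the initial configuration. Here both are random and unseen.

In sequential social learning, Lu, Chong, Lu and Gao~\cite{LCLG} design orders, including one for the grid, that first aggregate signals and then spread the result. Section~\ref{sec:best} has the same two stages. Their goal is to learn one global bit from signals of fixed quality, whereas we must aggregate arbitrarily weak signals while losing only a constant factor. For this we adapt the random amplification of Valiant~\cite{Valiant} and its layered form due to Hoory, Magen and Pitassi~\cite{HMP}, together with grid layouts in the style of Thompson~\cite{Thompson}.

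\section{Setup}

Fix $d\ge2$. All constants may depend on $d$, and $O_\epsilon(\cdot)$ also allows dependence on $\epsilon$. Let $\mu$ be the uniform distribution on the open unit ball $\BB\subset\mathbb R^d$. A \emph{labeling} is a measurable function $\BB\to\{\pm1\}$. The distance between labelings is $\mu(f\ne g)$, and we identify labelings at distance zero. We write $B(x,t)$ for the closed ball of radius $t$ about $x$.

We place $N$ sensors independently according to $\mu$. Given a target labeling $f$, the \emph{reading} of a sensor at $x$ is $f(x)$ with probability $1-\eta$ and $-f(x)$ otherwise, independently of the others. Let $\gamma=1/2-\eta$. The neighbors of a sensor are the other sensors within distance $r$, so the typical degree is
\[ m=Nr^d. \]
The state of a sensor is initially its reading. When the sensor \emph{moves}, it adopts the sign of the sum of its neighbors' states, keeping its state if the sum is zero. We say that it \emph{moves to} its resulting state, whether or not that state is new.

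\subsection{Timetables}

To \emph{call} a set is to let those of its sensors that have not yet moved do so, one at a time, in order of index. A \emph{timetable} $\tau$ is a deterministic finite sequence of Borel sets covering $\BB$, which are called in turn. Each sensor thus moves exactly once. Let $\err(\tau,f,g)$ be the expected fraction of sensors whose final state disagrees with $g$ when the target is $f$.

A move replaces a state by the sign of the neighbor sum plus half that state. Consequently,
\begin{equation}\label{eq:mono}
\text{for fixed positions, each final state is an odd nondecreasing function of the readings.}
\end{equation}

We will use one simple concentration lemma. Call $Z\subseteq\BB$ \emph{$\theta$-regular} if, for every convex $A\subseteq Z$ of diameter at most $2r$ and each sign $s$, the number of sensors in $A$ with reading $s$ is within $\theta m$ of its expectation.

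\begin{lemma}\label{lem:reg}
For every $\theta>0$ there are $c,C>0$ such that, for any target and noise rate, a region of diameter at most $Lr$, where $L\ge1$, is $\theta$-regular with probability at least $1-CL^de^{-cm}$.
\end{lemma}
\begin{proof}
Take a grid of side $\xi r$, for a small constant $\xi$. By Bernstein's inequality and a union bound, with the stated probability both counts in every grid cube meeting the region are within $\xi^{d+1}m$ of their expectations, which are $O(\xi^dm)$. A set $A$ as above contains $O(\xi^{-d})$ cubes and its boundary meets $O(\xi^{1-d})$. Its counts are therefore accurate to $O(\xi)m$.
\end{proof}

In the constructions we measure length in units of $r$ and give a ball of radius $1$ volume $1$. A set of volume $v$ then holds $vm$ sensors on average.

\section{Analysis of arbitrary timetables}\label{sec:compute}

\subsection{The characterization}

Let $\mathcal P_k$ be the class of signs of nonzero polynomials of degree at most $k$. It is compact, being a continuous image of a sphere of coefficients. Let $\mathcal H\subseteq\mathcal P_k$ be a closed class with $\mathcal H=-\mathcal H$, for instance the halfspaces through the origin. A map $\Phi$ from $\mathcal H$ to labelings is \emph{schedulable} if for every $\epsilon>0$ there are $r$, $N$ and a timetable $\tau$ such that
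\begin{equation}\label{eq:sched}
\err(\tau,f,\Phi f)\le\epsilon\qquad\text{for all }f\in\mathcal H.
\end{equation}
It is \emph{odd} if $\Phi(-f)=-\Phi f$, and \emph{monotone} if $f\le f'$ implies $\Phi f\le\Phi f'$.

\begin{theorem}\label{thm:main}
Let $0<\eta<1/2$. A continuous map $\Phi$ is schedulable if and only if it is odd and monotone. In that case, for every $\epsilon>0$ there are $r_0,C>0$ such that for each $r\le r_0$ one timetable satisfies \eqref{eq:sched} whenever $m\ge C\ln(1/r)$.
\end{theorem}

Distinct halfspaces through the origin are incomparable, so on this class monotonicity is no restriction at all.

\begin{corollary}\label{cor:reverse}
Let $0<\eta<1/2$. On halfspaces through the origin, every continuous odd map is schedulable. In particular, for every $\epsilon>0$, all small $r$ and $m\ge C\ln(1/r)$, one timetable has $\err(\tau,f,f)\ge1-\epsilon$ for every such halfspace $f$.
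\end{corollary}

The idea of the proof is that noise lets either label travel through either side of the target. A sensor at the edge of a large unanimous ball has almost half of its neighbors in the ball, and at least about an $\eta$ fraction of the others agree with them. Sliding the ball along a curve gives a wire. Sweeping a flat front away from two wires gives a majority gate, whose third input is the local value of the target. We show that formulas made of these gates suffice. Formulas are trees, so their wires need not cross, even in the plane.

\subsection{Wires and gates}

Let $R$ be a large integer, depending on $d$ and $\eta$, and put $\theta=1/R$. In Lemmas~\ref{lem:wire}, \ref{lem:gate} and~\ref{lem:draw} we assume that $\BB$ is $\theta$-regular and $m\ge R$. Wires and gates will stay away from the boundary of $\BB$. Each sensor has at most $(1+2\theta)m$ neighbors. If $a=|x-q|>0$, $e=(q-x)/a$ and $|w|\le1$, then
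\begin{equation}\label{eq:geom}
|x+w-q|\le\frac{|x+w-q|^2+a^2}{2a}\le a-w\cdot e+\frac1{2a}.
\end{equation}

For a compact connected set $Q$, write $Q^+=Q+B(0,R)$. We \emph{paint $Q$ from $q_0\in Q$} as follows. Choose $q_1,\dots,q_n\in Q$ so that every point of $Q$ is within $\theta$ of some $q_i$, and each $q_i$ with $i\ge1$ is within $2\theta$ of an earlier one. This is possible because $Q$ is connected. Then call $Q^+\cap B(q_i,R+\theta)$ for $i=0,\dots,n$. These sets cover $Q^+$.

\begin{lemma}\label{lem:wire}
Let $s\in\{\pm1\}$.
\begin{enumerate}
\item[(a)] If $f=s$ on $B(q,R+1)$ and no sensor there has moved, then calling $B(q,R)$ moves all its sensors to $s$.
\item[(b)] Suppose all sensors in $B(q,R)$ have moved to $s$. If the next mover $x$ lies in $B(q,R+3\theta)$ and none of its neighbors has moved to $-s$, then $x$ moves to $s$.
\item[(c)] Suppose all sensors in $B(q_0,R)$ have moved to $s$, and no sensor within $R+1$ of $Q$ has moved to $-s$. Then painting $Q$ from $q_0$ leaves all sensors of $Q^+$ in state $s$.
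\end{enumerate}
\end{lemma}
\begin{proof}
In (a), by induction, each mover has at least $(1-\eta-O(\theta))m$ neighbors in state $s$.

In (b) we have $R<|x-q|\le R+3\theta$. By \eqref{eq:geom}, $B(q,R)$ contains the cap $\{x+w:|w|\le1,\ w\cdot e\ge4\theta\}$, of volume $1/2-O(\theta)$. Whatever the target is, the half-ball $w\cdot e\le0$ contains at least $(\eta/2-O(\theta))m$ neighbors with reading $s$, and these are still in state $s$. The total is at least $(1/2+\eta/2-O(\theta))m$, a strict majority for large $R$.

Part (c) follows by applying (b) to each move in turn.
\end{proof}

For the gate, choose orthonormal coordinates $y=(y',y_d)$ centered at any desired point. Let $p_\pm=\pm3Re_1$. In the hyperplane $y_d=0$, let $D_\pm$ be the discs of radius $R$ about $p_\pm$, and let $D$ be the disc of radius $10R$ about $0$. The gate has three phases.
\begin{enumerate}
\item Paint $D_+$ from $p_+$, and $D_-$ from $p_-$.
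\item Paint $D$ from $p_+$.
\item For $t=\theta,2\theta,\dots,4R^2$, call $(D+[0,t]e_d)^+$.
\end{enumerate}
Its \emph{input rays} are $\{\pm te_1:t\ge3R\}$ and its \emph{output ray} is $\{te_d:t\ge4R^2\}$. The last set called contains the ball of radius $R$ about the start of the output ray.

\begin{lemma}\label{lem:gate}
Suppose $f$ equals a constant $z$ on $B(0,10R^2)$. Suppose the sensors of this ball that have moved are exactly those within $R$ of an input ray, with state $u$ along one ray and $v$ along the other. After the gate is run, every sensor of this ball that has moved and is within $R+1$ of the output ray has state $\Maj(z,u,v)$.
\end{lemma}
\begin{proof}
If $u=v$, then by Lemma~\ref{lem:wire}(b,c) every move in the gate is to $u$.

Suppose $u\ne v$, and let $p\in\{p_+,p_-\}$ be the end of the ray carrying $z$. By Lemma~\ref{lem:wire}(c), phase 1 gives state $z$ to all sensors within $R$ of the disc about $p$. We claim that every sensor in the truncated cone
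\[ \mathcal C=\{y:\ R-1\le y_d\le4R^2+R,\ \ |y'-p|\le R+\theta(y_d-R)\} \]
moves to $z$. Phase 1 takes care of the part with $y_d\le R$. Since $|y'|\le8R$ on $\mathcal C$, a sensor $x\in\mathcal C$ with $R+t-\theta<x_d\le R+t$ moves at step $t$ of phase 3. We use induction on $t$ and count two groups of neighbors $x+w$.

Those with $w_d>\theta$ have not moved, so at least $((1-\eta)/2-O(\theta))m$ of them have state $z$.

Next let $e$ be the horizontal unit vector from $x'$ toward $p$, arbitrary if $x'=p$. Consider those with $w_d\le-\theta$ and $w\cdot e\ge2\theta$. They lie in $\mathcal C$. This is clear if $|x'-p|\le R/2$. Otherwise \eqref{eq:geom} gives $|x'+w'-p|\le|x'-p|-\theta$, while the radius of the cone shrinks by at most $\theta$. By induction they have all moved to $z$, and they number at least $(1/4-O(\theta))m$.

Together the groups give $(1/2+\gamma/2-O(\theta))m$ neighbors in state $z$, which proves the claim. Finally, a sensor $y$ as in the statement has $|y'-p|\le4R+1$ and $4R^2-R-1\le y_d\le4R^2+R$. At these heights the cone has radius at least $5R-3$, so $y\in\mathcal C$.
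\end{proof}

\subsection{From gates to maps}

Call a formula \emph{anchored} if it is a variable, or has the form $\Maj(z_i,A,A')$ with $z_i$ a variable and $A,A'$ anchored. The next lemma combines two classical identities for the majority operation; see \cite[Section 7.1.1]{Knuth}.

\begin{lemma}\label{lem:formula}
Every odd monotone $F:\{\pm1\}^n\to\{\pm1\}$ has an anchored formula.
\end{lemma}
\begin{proof}
Considering the cases $G=G'$ and $G\ne G'$ shows that
\[ \Maj(\Maj(z_i,A,A'),G,G')=\Maj(z_i,\Maj(A,G,G'),\Maj(A',G,G')). \]
By induction on the first argument, the functions with anchored formulas are closed under $\Maj$. Now use induction on $n$. For $n\le2$, $F$ is a variable. For $n\ge3$, $F$ is the majority of the three functions obtained by substituting $z_1$ for $z_2$, $z_2$ for $z_3$, and $z_3$ for $z_1$, respectively. Indeed, unless $z_1=z_2=z_3$, one substitution raises the input, one lowers it and one leaves it unchanged.
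\end{proof}

\begin{lemma}\label{lem:draw}
Fix finitely many disjoint closed boxes $K_i\subset\BB$, and finitely many open balls $U_y\subset\BB$, $y\in Y$, that miss the boxes. For each $i$, let $F_i$ be an odd monotone function of the variables $z_y$, $y\in Y_i\subseteq Y$. For all small $r$ there is a timetable with the following property for each $i$. If $f$ equals a constant $z_y$ on $U_y$ for every $y\in Y_i$, then all sensors in $K_i$ end in state $F_i(z)$.
\end{lemma}
\begin{proof}
We first draw anchored formulas for the $F_i$ as disjoint trees, independently of $r$. Draw a short segment out of each box and label its free end with the formula for that box. Take any free end, labeled $z_y$ or $\Maj(z_y,A,A')$. Extend it by a simple polygonal arc to a point of $U_y$, avoiding the boxes and everything drawn so far. In the first case this point is a leaf. In the second, attach to it two short opposite segments perpendicular to the last segment, and label their free ends $A$ and $A'$. Repeat until no free ends remain.

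The required arcs exist because the undrawn region stays connected. It is connected initially, and removing a simple polygonal arc that meets the boundary of a connected open set only at its initial point does not disconnect the set.

Now process each tree from the leaves toward its box. At a leaf $q$, call $B(q,R)$. Paint each edge from its start to the point $p_\pm$ of the next branch vertex. Once both incoming edges of a branch vertex are painted, run the gate there, and start the outgoing edge at the beginning of the output ray. Paint the last edge and the box together as one connected set. After all trees are done, call $\BB$.

In the original units, wires have width $O(Rr)$ and gates have diameter $O(R^2r)$. So for small $r$, each leaf and gate is well inside its ball $U_y$, and the drawing near each gate consists of three straight rays. Different trees do not interact, and different edges come close only at a shared gate, where the two incoming edges stop $6Rr$ apart. The hypotheses of Lemmas~\ref{lem:wire} and~\ref{lem:gate} therefore hold inductively in the tree of $K_i$, and each edge receives the value of its subformula.
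\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose \eqref{eq:sched} holds and $f\le f'$. Couple the two runs so that the positions agree and the readings are ordered. By \eqref{eq:mono}, a sensor in $\{\Phi f>\Phi f'\}$ counts as an error in at least one run, so this set has measure at most $2\epsilon$. Negating the readings shows likewise that $\mu(\Phi(-f)=\Phi f)\le2\epsilon$. Hence schedulable maps are monotone and odd.

Conversely, let $\Phi$ be continuous, odd and monotone, and put $\kappa=\binom{d+k}{k}$. Let $V_j$ be those closed cubes of a fine grid that lie in $\BB$, and let $\phi_j(f)$ be the average of $\Phi f$ over $V_j$. Since $\Phi(\mathcal H)$ is compact in $L^1$, we can choose the grid so that the cubes cover measure at least $1-\epsilon$, each has measure at most $\epsilon/\kappa$, and
\begin{equation}\label{eq:grid}
\sum_j\int_{V_j}|\Phi f-\phi_j(f)|\,d\mu\le\epsilon\qquad\text{for all }f\in\mathcal H.
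\end{equation}
There is also $\delta>0$ such that, for all $j$ and all $f,f'\in\mathcal H$,
\begin{equation}\label{eq:unif}
\mu(f'>f)\le\delta\quad\Longrightarrow\quad\phi_j(f')\le\phi_j(f)+\tfrac12.
\end{equation}
Otherwise a convergent sequence of counterexamples would contradict monotonicity.

Give each cube its own large independent sample $Y_j$ from $\mu$. The sets $\{\sign p'>\sign p\}$, for polynomials of degree at most $k$, have finite VC dimension. By the $\epsilon$-net theorem~\cite{HW}, with positive probability each $Y_j$ meets all such sets of measure greater than $\delta$. Almost surely, the matrix of monomials evaluated at any $\kappa$ sample points is invertible. Fix samples with both properties. By continuity of the determinants, if $U_y$ are small enough balls about the sample points, the zero set of a nonzero polynomial of degree at most $k$ meets fewer than $\kappa$ of them.

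For $z\in\{\pm1\}^{Y_j}$, let $G_j(z)$ be the supremum of $\phi_j(\sign p)$ over polynomials $p$ of degree at most $k$ with $\sign p\in\mathcal H$ and $\sign p\le z$ on $Y_j$. Set $G_j(z)=-1$ if there are none. Define
\[ F_j(z)=\sign\big(G_j(z)-G_j(-z)\big), \]
with ties broken by the first coordinate of $z$. This function is odd and monotone.

Given a target $f=\sign p$, call $V_j$ \emph{good} if $p$ has no zero in any $U_y$ with $y\in Y_j$. Fewer than $\kappa$ cubes are not good. For a good cube and $z=f|_{Y_j}$, the net property and \eqref{eq:unif} give $\phi_j(f)\le G_j(z)\le\phi_j(f)+1/2$. The same holds for $-f$ and $-z$, so $G_j(z)-G_j(-z)$ is within $1/2$ of $2\phi_j(f)$. Thus $F_j(z)\ne\Phi f(x)$ implies $|\Phi f(x)-\phi_j(f)|\ge3/4$. By \eqref{eq:grid}, such points $x$ of good cubes have total measure at most $4\epsilon/3$.

Cut the cubes along all axis-parallel hyperplanes through sample points. Shrink the pieces to disjoint closed boxes that avoid the sample points and cover measure at least $1-2\epsilon$. Shrink the $U_y$ so that they miss the boxes. Apply Lemma~\ref{lem:draw}, assigning $F_j$ to every box in $V_j$. When $\BB$ is $\theta$-regular, the final states agree with $\Phi f$ outside a fixed set of measure at most $2\epsilon+\epsilon+4\epsilon/3$. By Lemma~\ref{lem:reg}, regularity fails with probability at most $\epsilon$ when $m\ge C\ln(1/r)$. The error is at most $6\epsilon$, and rescaling $\epsilon$ finishes the proof.
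\end{proof}

\section{Denoising with a designed timetable}\label{sec:best}

We now let $\gamma$ be arbitrarily small and ask for the identity map.

\begin{theorem}\label{thm:best}
For every $\epsilon>0$ there is $C=C(d,\epsilon)$ such that, if $0<\gamma\le1/2$ and
\[ r\le\frac1C,\qquad N\ge\frac{C}{\gamma^2},\qquad m\ge C\ln^{7d}(2/\gamma), \]
then some timetable has $\err(\tau,f,f)\le\epsilon$ for every halfspace $f$.
\end{theorem}

\subsection{Lower bounds}

The condition on $N$ is optimal up to the constant, and the two schedules used for denoising in \cite{BBB} cannot approach this degree.

\begin{lemma}\label{lem:lower}
Let $m\ge1$, and suppose the expected fraction of incorrect final states is at most $1/4$. Under any timetable, $N\ge1/(16\gamma^2)$. For one simultaneous round, $m=\Omega(\gamma^{-2})$. For one pass in uniformly random order, $m=\Omega(\gamma^{-2/(d+1)})$.
\end{lemma}
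\begin{proof}
By symmetry the error is the same for $f$ and $-f$. Fix the positions and the order. The laws of $n$ readings under these two targets have Hellinger affinity $(1-4\gamma^2)^{n/2}$, and hence total variation distance at most $2\gamma\sqrt n$. So a final state that depends on $n$ readings is correct with probability at most $1/2+\gamma\sqrt n$. Always $n\le N$, and in a simultaneous round $\E n\le m+1$.

For a random order, put $j=\lceil6m\rceil$. The expected number of $j$-step paths from a given sensor along which move times decrease is at most $m^j/j!\le2^{-6}$. If there is no such path, its final state depends only on readings within distance $jr$. Their expected number is at most $1+mj^d$. Jensen's inequality gives the claims.
\end{proof}

\subsection{The construction}

We divide the ball into cells just large enough for their readings to reveal the local label. A thin slice of each cell runs a circuit that approximates a majority vote, and the answer is copied to the rest of the cell. Three things are needed. Nearly balanced neighborhoods must be turned into definite bits without losing their bias. The bits must be aggregated with only constant-factor loss. Finally, the circuit must occupy volume proportional to its number of inputs.

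Put $\ell=\lfloor m^{1/(7d)}\rfloor$. The first lemma provides the bits and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:leaf}
Fix $0<\rho\le1/20$. There is $c_0>0$ such that, for all large $m$, a ball $\Lambda=B(q,\rho)$ can be called in stages with the following effect. Suppose that $B(q,2)$ lies inside the sensor field, that no sensor in it has moved, and that its readings are independent with common mean $b\in[0,m^{-1/2}]$. Let $X$ be the final state of the last mover in $\Lambda$. With probability at least $1-e^{-\ell}$ the positions are such that, conditionally on them,
\begin{enumerate}
\item[(a)] with probability at least $1-e^{-\ell/2}$, all but $m/\ell$ sensors of $\Lambda$ move to $X$;
\item[(b)] $\E X\ge c_0b\sqrt m$.
\end{enumerate}
\end{lemma}

A \emph{circuit} is an acyclic network whose nodes are inputs and three-input majority gates, with one gate designated as the output. A gate may read the same node more than once. Subdivide a cube of side $2^J$ dyadically, and say that the subcubes of side $2^j$, $0\le j\le J$, have \emph{level} $j$. A circuit is \emph{$(W,J)$-local} if its nodes can be attached to these subcubes so that a cube of level $j$ receives at most $W2^{7j/8}$ nodes, and each gate reads only nodes attached to its own cube or to children of that cube.

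\begin{lemma}\label{lem:circuit}
For every $\epsilon>0$ there is $W$ such that, for every $J\ge1$, some $(W,J)$-local circuit outputs $+1$ with probability at least $1-\epsilon$ whenever its inputs are independent with means at least $2^{-dJ/2}$.
\end{lemma}
\begin{proof}
Attach $n_0$ inputs to each cube of level $0$, where $n_0$ is a large constant depending on $\epsilon$. These $n=n_02^{dJ}$ inputs form layer $0$. Put
\[ \alpha=\frac{\log_2(3/2)}{d/2-1/4}<1,\qquad j_t=\lceil\alpha t\rceil,\qquad a_t=\frac{(3/2)^t}{\sqrt{n_02^{dj_t}}}=\Theta\big(n_0^{-1/2}2^{-j_t/4}\big), \]
and let $T$ be the first $t$ with $j_t=J$. For $1\le t\le T$, layer $t$ has $\lceil a_t^{-3}\rceil$ gates in each cube of level $j_t$. Each gate chooses its three inputs independently and uniformly from the nodes of layer $t-1$ within its cube. There are $O(1)$ layers per level, so a cube of level $j$ receives $O_\epsilon(2^{3j/4})$ nodes.

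First let the inputs be unbiased, and take expectations over both inputs and wiring. For a cube of level $j_t$, let $M_t$ be the average value of its nodes in layer $t$. Let $Y_t$ be $(3/2)^t$ times the average of the inputs within it. Then $\E Y_t^2=a_t^2$ and $\E Y_t^6\le15a_t^6$. We bound $\Delta_t=\|M_t-Y_t\|_2$, starting from $\Delta_0=0$.

Let $\bar M$ and $\bar Y=\frac23Y_t$ be the averages of $M_{t-1}$ and $Y_{t-1}$ over the subcubes of level $j_{t-1}$. The differences $M_{t-1}-Y_{t-1}$ in these subcubes are independent, and have mean zero by oddness. Hence
\[ \tfrac32\|\bar M-\bar Y\|_2=\tfrac32\,2^{-d(j_t-j_{t-1})/2}\Delta_{t-1}=\frac{a_t}{a_{t-1}}\Delta_{t-1}. \]
Given layer $t-1$, the gates of layer $t$ in the cube are independent with mean $g(\bar M)$, where $g(x)=(3x-x^3)/2$. Extend $g$ by $\pm1$ outside $[-1,1]$. It is then $\frac32$-Lipschitz, and $|g(x)-\frac32x|\le|x|^3/2$ for all real $x$. Therefore
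\[ \Delta_t\le\|M_t-g(\bar M)\|_2+\|g(\bar M)-g(\bar Y)\|_2+\|g(\bar Y)-\tfrac32\bar Y\|_2\le a_t^{3/2}+\frac{a_t}{a_{t-1}}\Delta_{t-1}+a_t^3. \]
Dividing by $a_t$ and summing gives $\Delta_T/a_T\le\sum_t(a_t^{1/2}+a_t^2)=O(n_0^{-1/4})$, uniformly in $J$.

Now give the inputs mean $A/\sqrt n$, where $A=2+2/\sqrt\epsilon$ and $n_0\ge A^2$. Then $Y_T/a_T$ has mean $A$ and variance at most $1$, so $Y_T<2a_T$ with probability at most $\epsilon/4$. The likelihood ratio against unbiased inputs has second moment $(1+A^2/n)^n\le e^{A^2}$. By Cauchy--Schwarz, $|M_T-Y_T|>a_T$ with probability at most $e^{A^2/2}\Delta_T/a_T$, which is below $\epsilon/4$ for large $n_0$. Thus $M_T\ge a_T$ with probability at least $1-\epsilon/2$.

Finally, attach to the top cube a complete ternary tree of gates of depth $h$, fed by independent uniform choices from layer $T$. Its output has conditional mean $g^{\circ h}(M_T)$. The function $g$ is nondecreasing, $g(x)\ge\frac{11}8x$ on $[0,\frac12]$, and the iterates of $\frac12$ tend to $1$. So a depth $h=\log_{11/8}(1/a_T)+O_\epsilon(1)$ gives $g^{\circ h}(a_T)\ge1-\epsilon$. Since $(11/8)^{7/2}>3$, the tree has $O_\epsilon(a_T^{-7/2})=O_\epsilon(2^{7J/8})$ gates.

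The total failure probability is at most $\epsilon$, and we fix a wiring that does at least this well. Since $A/\sqrt n\le2^{-dJ/2}$, monotonicity of the circuit gives the lemma.
\end{proof}

The last lemma, also proved in Appendix~\ref{app}, places a local circuit in the sensor field. These circuits do need crossings. We obtain them by having each wire call only a small fraction of the sensors it passes, so that a later wire can cross it by calling more.

\begin{lemma}\label{lem:layout}
There are $\rho\in(0,1/20]$ and $\theta>0$, depending only on $d$, with the following property. For any $\epsilon>0$ and any $(W,J)$-local circuit, a cubical cell of side $L=C(W,\epsilon)2^J$ contains a box $K$ filling a $1-\epsilon$ fraction of it, one ball of radius $\rho$ for each input, and a further sequence of sets that covers $K$. All of these are at distance more than $2$ from the boundary of the cell, and the input balls are more than $4$ apart.

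Suppose that $m$ is large, that the readings in the cell have common mean in $[0,m^{-1/2}]$, and that the cell is $\theta$-regular. Suppose that within the cell only the input balls have been called, and that in each of them all but $m/\ell$ sensors have moved to the value of that input. Then calling the further sets leaves every sensor of $K$ in the state output by the circuit.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Let $b=\min(2\gamma,m^{-1/2})$, and take the least $J\ge1$ with $2^{-dJ/2}\le c_0b\sqrt m$. Then $2^{dJ}=O(1+1/(\gamma^2m))$. Apply Lemma~\ref{lem:layout} to the circuit of Lemma~\ref{lem:circuit}, and tile space by copies of the cell. In each cell contained in $\BB$, call the input balls as in Lemma~\ref{lem:leaf}, and then the further sets. Call $\BB$ last.

In the original units a cell has side $Lr=O_\epsilon(r+(N\gamma^2)^{-1/d})$. For large $C$, the cells meeting the unit sphere or the separator therefore cover measure at most $\epsilon$.

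Consider any other cell in $\BB$, say with $f=+1$. The outcome in its box $K$ depends only on the sensors of that cell. By \eqref{eq:mono}, lowering the mean of their readings from $2\gamma$ to $b$ can only hurt, so assume that the mean is $b$. Given the positions, the input bits $X$ depend on disjoint sets of readings and are independent. For positions as in Lemma~\ref{lem:leaf} their means are at least $2^{-dJ/2}$, so the circuit evaluates to $+1$ on them with probability at least $1-\epsilon$.

Both $L^d$ and the number of inputs are $O_\epsilon(\gamma^{-2})$. The exceptional events of Lemmas~\ref{lem:reg} and~\ref{lem:leaf} thus have total probability $O_\epsilon(\gamma^{-2})e^{-\ell/2}$. This is at most $\epsilon$ for large $C$, since $\ell\ge\frac12C^{1/(7d)}\ln(2/\gamma)$. So with probability at least $1-2\epsilon$, all sensors in $K$ are correct.

The number $N_K$ of these sensors is binomial with mean at least $1$, so $\E N_K^2\le2(\E N_K)^2$. By Cauchy--Schwarz, the expected number of errors in $K$ is at most $2\sqrt\epsilon\,\E N_K$. Altogether $\err(\tau,f,f)\le2\epsilon+2\sqrt\epsilon$, and rescaling $\epsilon$ proves the theorem.
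\end{proof}

\section{Query efficient passive learning}\label{sec:passive}

Learning a halfspace to accuracy $\epsilon$ from random examples takes $\Omega(1/\epsilon)$ labels even without noise, because few examples fall near the boundary. A timetable can avoid this by writing a pattern that depends sensitively on the target. The periodic code we use is borrowed from universal scalar quantization~\cite{Bouf}.

\begin{corollary}
Let $\eta,\epsilon,\delta\in(0,1/2)$. For all small $r$ and $m\ge C\ln(1/r)$, there is a timetable with the following property. For every target $\sign(w\cdot x)$ with $|w|=1$, the center can find $w$ to within $\epsilon$, with probability $1-\delta$, from the positions and final states of $n=O(\ln\frac1{\epsilon\delta})$ randomly chosen sensors.
\end{corollary}
\begin{proof}
The map sending the target to $g_w(x)=\sign\sin(2w\cdot x/\epsilon)$ is continuous and odd. By Corollary~\ref{cor:reverse} we can schedule it with error $\delta/(2n)$. All $n$ answers then agree with $g_w$ with probability at least $1-\delta/2$. The center outputs any unit vector consistent with the answers.

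Suppose $|w-w'|\ge\epsilon$. The vectors $u=(w+w')/\epsilon$ and $v=(w-w')/\epsilon$ are orthogonal, and $|v|\ge1$. The labelings $g_w$ and $g_{w'}$ differ wherever $|\sin(u\cdot x)|<|\sin(v\cdot x)|$. Consider the cube $[0,1/(2\sqrt d)]^d$ in coordinates aligned with $u$ and $v$. For a small constant $c_1$, the events $|\sin(u\cdot x)|\le c_1$ and $|\sin(v\cdot x)|>c_1$ are independent on this cube, and each has probability $\Omega(1)$. Hence $\mu(g_w\ne g_{w'})\ge c$ for a constant $c>0$.

The values of $g_{w'}$ on $2n$ points are determined by the position of $w'$ relative to $O(n/\epsilon)$ hyperplanes, so there are $\Pi=O((n/\epsilon)^d)$ patterns. By the standard bound~\cite{BEHW}, for $n\ge8/c$ the probability that some $g_{w'}$ at distance at least $c$ from $g_w$ agrees with it on the sample is at most $2\Pi\,2^{-cn/2}$. This is below $\delta/2$ for the stated $n$.
\end{proof}

\section{Discussion}

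Control over the timing of a single pass is enough to produce any continuous transformation of the target that respects \eqref{eq:mono}. A center that does not trust the schedule therefore cannot take a clean-looking boundary as evidence of successful denoising. A designer who controls the schedule can use it in place of a long communication range.

These results concern what is possible in fixed dimension, and the constructions are not tuned for practice. Sensors must know their time slots. The radius $r_0$ in Theorem~\ref{thm:main} comes from a compactness argument, and we have not optimized the dependence on $d$ and $\epsilon$ in Theorem~\ref{thm:best}. We leave open whether Theorem~\ref{thm:best} holds with a degree independent of $\gamma$. Our approach would then need wires and gates that tolerate a constant density of faults.

\begin{thebibliography}{99}\small
\bibitem{ACFGP} V. Auletta, I. Caragiannis, D. Ferraioli, C. Galdi and G. Persiano. Minority becomes majority in social networks. \emph{WINE}, 2015.
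\bibitem{BBB} M.-F. Balcan, C. Berlind, A. Blum, E. Cohen, K. Patnaik and L. Song. Active learning and best-response dynamics. arXiv:1406.6633, 2014.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{Bouf} P. Boufounos. Universal rate-efficient scalar quantization. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{BE} R. Bredereck and E. Elkind. Manipulating opinion diffusion in social networks. \emph{IJCAI}, 2017.
\bibitem{FS} V. Falgas-Ravry and A. Sarkar. Bootstrap percolation in random geometric graphs. arXiv:2110.12166, 2021.
\bibitem{GM} E. Goles and P. Montealegre. Computational complexity of threshold automata networks under different updating schemes. \emph{Theoret. Comput. Sci.}, 2014.
\bibitem{HW} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
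\bibitem{HMP} S. Hoory, A. Magen and T. Pitassi. Monotone circuits for the majority function. \emph{RANDOM}, 2006.
\bibitem{Knuth} D. Knuth. \emph{The Art of Computer Programming}, Volume 4A. Addison-Wesley, 2011.
\bibitem{LCLG} K. Lu, J. Chong, M. Lu and J. Gao. Enabling asymptotic truth learning in a social network. arXiv:2410.04317, 2024.
\bibitem{MR} P. Montealegre and M. R\'ios-Wilson. The two-dimensional majority rule is P-complete. arXiv:2610.04311, 2026.
\bibitem{Moore} C. Moore. Majority-vote cellular automata, Ising dynamics, and P-completeness. \emph{J. Stat. Phys.}, 1997.
\bibitem{RT} M. R\'ios-Wilson and G. Theyssier. On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv:2105.08356, 2021.
\bibitem{Thompson} C. Thompson. Area-time complexity for VLSI. \emph{STOC}, 1979.
\bibitem{Valiant} L. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 1984.
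\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
We make $\ell$ attempts to start a cascade, each using fresh readings. Take $q=0$, and put $\lambda=\rho/(2\ell)$ and $\delta=\ell^{-3}$. For $1\le i\le\ell$ let $q_i=i\lambda e_1$ and $P_i=B(q_i,\delta)$. For large $m$ these are disjoint subsets of $\Lambda$. Call $P_1,\dots,P_\ell$ and then $\Lambda$.

\emph{Positions.} Let
\[ F_i=B(q_i,1)\setminus\Big(\Lambda\cup\bigcup_{j<i}B(q_j,1+\delta)\Big). \]
If $1-\lambda/4\le|y-q_i|\le1$ and $(y-q_i)\cdot e_1\ge1/2$, then $|y-q_j|^2\ge1+\lambda/2>(1+\delta)^2$ for all $j<i$, so $y\in F_i$. Hence $F_i$ has volume $\Omega(1/\ell)$. Each of the sets $P_i$, $F_i$, $B(q_i,1)$, $B(q_i,1+\delta)\setminus B(q_i,1-\delta)$, $\Lambda$ and $B(0,2)$ has expected count at least $m\delta^d\ge m^{4/7}$. By Chernoff bounds, with probability at least $1-e^{-\ell}$ all these counts are within a factor $2$ of their expectations. Fix such positions.

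\emph{Readings.} Let $h(x)$ be the current neighbor sum of a sensor $x\in\Lambda$, and let $H_i$ be the current sum of states in $B(q_i,1)$. Both $B(x,1)$ and $B(q_i,1)$ contain $\Lambda$. So, apart from the state of $x$ itself, $h(x)-H_i$ is a signed sum of readings outside $\Lambda$, which does not change as $\Lambda$ is called. It has $O(m)$ terms, and $O(m\delta)$ terms if $x\in P_i$.

A signed sum of $n=O(m)$ readings has mean $O(\sqrt n)$. By Hoeffding's inequality it is $O(\sqrt{n\ell})$ except with probability $2e^{-\ell}$. Thus, outside an event of probability $O(m\ell e^{-\ell})$, we have at all times and for all $i$
\begin{equation}\label{eq:spread}
|h(x)-H_i|\le C_1\sqrt{m\ell}\quad(x\in\Lambda),\qquad |h(x)-H_i|\le C_1\sqrt m/\ell\quad(x\in P_i),
\end{equation}
and each $P_i$ contains at least $m^{4/7}/8$ readings of each sign.

\emph{Part (a).} Say that $P_i$ is \emph{decisive} if $|H_i|>C_1\sqrt m/\ell$ just before it is called. Suppose this happens and the preceding bounds hold, and let $s$ be the sign of $H_i$ at that time. By \eqref{eq:spread} the sensors of $P_i$ move to $s$ one after another, since these moves cannot decrease $sH_i$. Afterwards $sH_i\ge m^{4/7}/4$. This exceeds $C_1\sqrt{m\ell}$ for large $m$, because $\sqrt{m\ell}\le m^{15/28}$. By \eqref{eq:spread} again, all later movers in $\Lambda$ choose $s$. So $X=s$, and only sensors in earlier balls $P_j$ can disagree. There are at most $2\ell m\delta^d\le m/\ell$ of those.

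The moves in $P_1,\dots,P_{i-1}$, and whether these balls were decisive, depend only on readings outside $F_i$. Given those readings, $H_i$ at the time $P_i$ is called is a constant plus a sum of $\Omega(m/\ell)$ independent, nearly unbiased signs. It takes any one value with probability $O(\sqrt{\ell/m})$. The conditional probability that $P_i$ is not decisive is therefore $O(\ell^{-1/2})$. For large $m$, the probability that no $P_i$ is decisive is at most $e^{-\ell}$, and (a) follows.

\emph{Part (b).} Let $S$ be the initial value of $H_1$. The case $i=1$ above shows that $X=\sign S$ except with probability $O(\ell^{-1/2})$, uniformly in $b\in[0,m^{-1/2}]$. Write $\xi_y$ for the readings. By \eqref{eq:mono}, each $\Cov(X,\xi_y)$ is nonnegative. Differentiating the product measure and applying Cauchy--Schwarz gives
\[ \frac{d}{db}\E X=\frac1{1-b^2}\sum_y\Cov(X,\xi_y)\ge\Cov(X,S)\ge\Cov(\sign S,S)-O(\ell^{-1/4}\sqrt m). \]
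The sum $S$ has $\Theta(m)$ terms and mean $O(\sqrt m)$. By the Berry--Esseen theorem, each of the events $S\ge\sqrt m$ and $S\le-\sqrt m$ has probability $\Omega(1)$. With $S'$ an independent copy of $S$,
\[ \Cov(\sign S,S)=\tfrac12\E\big[(\sign S-\sign S')(S-S')\big]=\Omega(\sqrt m). \]
By oddness $\E X=0$ at $b=0$, and integrating in $b$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layout}]
We first draw the circuit in the lattice $\mathbb Z^d$ without using any edge twice, and then replace the drawing by clusters of sensors.

\emph{Placing the nodes.} Let $n_j=\lceil2^dW2^{7j/8}\rceil$, and choose an integer $A\ge\sum_{j\ge0}n_j2^{-j}$. For $j=0,\dots,J$ in turn, reserve $n_j$ residue classes modulo $A2^j$ that are disjoint from all classes reserved earlier. This is possible because earlier classes are unions of classes of the current modulus, and the total density needed is at most $1$.

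The \emph{territory} of a node is the interior of the parent of its cube, or of the top cube if the node has level $J$. Give each node a class of its level, using distinct classes for nodes with the same level and territory. Scale the cubes so that level $j$ has side $10A2^j$. If the class of a node $v$ has representative $t\in[0,A2^j)$, let $p_v$ be the lowest corner of its cube plus $(10t+5)(1,\dots,1)$. Then
\begin{equation}\label{eq:sep}
\text{if $u\ne v$ have overlapping territories, $p_u$ and $p_v$ differ by at least $10$ in every coordinate.}
\end{equation}

\emph{Routing.} For each node $v$, draw the edge from $p_v$ to $p_v+e_2$. Draw also its \emph{bus}, the maximal lattice segment in direction $e_1$ through $p_v+e_2$ that stays in its territory. If $v$ is a gate, give it the three terminals
\[ p_v-e_1,\qquad p_v+e_1,\qquad p_v+2e_1-e_2. \]
Join the first two to $p_v$ by single edges, and the third by the path through $p_v+e_1-e_2$ and $p_v-e_2$. Join the $i$th terminal to the bus of the $i$th input of $v$ by a shortest lattice path with constant first coordinate. Such a path exists inside the cube of $v$, because that bus spans the cube.

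Everything drawn for $v$ lies in its territory, and no edge is drawn twice for $v$. Its edges in direction $e_1$ have second coordinate within $1$ of that of $p_v$. Its other edges have first coordinate within $2$ of that of $p_v$. By \eqref{eq:sep}, no edge is drawn for two different nodes, and nothing drawn for $v$ touches the point of another node.

The \emph{net} of $u$ consists of its bus, the edge joining the bus to $p_u$, and all the paths from the bus to gates that read $u$. The nets are edge-disjoint, so at most $2d$ pass through any point. Each net remains connected when the points of the gates it feeds are deleted.

\emph{Clusters.} Subdivide every edge into four steps of length $0.85$, and call the endpoints of the steps \emph{sites}. The drawing now has diameter $O(A2^J)$. Place it in a thin slab at the low-$x_1$ end of a cell of side $L=C(W,\epsilon)2^J$. Let $K$ be a box filling a $1-\epsilon$ fraction of the cell, with the drawing, $K$ and the boundary of the cell at mutual distance at least $3$. Arrange this so that the bus of the output gate can be prolonged in direction $e_1$ to end well inside $K$, and prolong it.

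Each net receives one \emph{cluster} at each of its sites, except at the points of the gates it feeds. Put $\omega=4d+1$. A cluster at the midpoint of an edge has weight $\omega^{2d}$. Every other cluster is at most one step from a unique lattice point $p$. It has weight $1$ if $p$ is the point of a node. Otherwise it has weight $\omega^i$, where its net is the $i$th among those through $p$ in a fixed topological order of the circuit.

A cluster of weight $w$ is a ball of volume $w\nu$ lying within distance $0.05$ of its site. For a small constant $\nu$ all clusters can be chosen disjoint. Sensors in clusters at the same site, or at sites one step apart, are within distance $0.95$ and so are neighbors. Sensors in any other pair of clusters are at distance at least $0.85\sqrt2-0.1>1$. The input balls are the clusters at the points of the input nodes, so $\rho=\nu^{1/d}$. They are at least ten lattice edges apart.

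\emph{Running the circuit.} Call the nets in topological order. Within a net, begin with the cluster at its node, and continue so that each cluster is one step along the net from an earlier one.

By regularity, for large $m$, a convex subset of the cell with diameter at most $2$ and volume $V$ holds $(V/2+O(\theta))m$ readings of each sign. So every relevant neighbor sum starts at $O(\theta)m$. When a cluster of weight $w$ moves to $s$, the sum of its states changes by $(sw\nu+O(\theta))m$. This includes the input balls, as $m/\ell\le\theta m$. Only $O(1)$ clusters are in range of any cluster. Take $\theta$ much smaller than $\nu$. Then a cluster moves entirely to $s$ provided that, among the previously called clusters in range, the total weight in state $s$ exceeds that in state $-s$ by at least $1$. Earlier movers in the cluster itself only help.

We check by induction that every cluster takes the value of its net. The cluster at a gate sees exactly three called clusters, each of weight $1$, carrying the three inputs. A cluster at a midpoint, or one step from a node, sees called clusters of its own net only. Any other cluster has weight $\omega^i$ and is within a step of a lattice point $p$ that is not a node. It sees an earlier cluster of its own net with weight at least $\omega^i$. The called clusters of other nets that it sees are all within a step of $p$. There are at most $4d$ of them, each of weight at most $\omega^{i-1}$. Its own net therefore wins by at least $\omega^{i-1}\ge1$.

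\emph{Filling the box.} Let $s$ be the output. Partition $K$ into boxes of diameter at most $1/4$ and volume $\Omega(1)$. Call them one at a time, beginning with one that meets the last cluster of the output bus, so that each later box touches an earlier one. By induction, all neighbors of a mover that have already moved are in state $s$, and they include a whole cluster or a whole small box. They have shifted its neighbor sum by $\Omega(m)$ toward $s$. For small $\theta$ this exceeds the initial $O(\theta)m$, so it too moves to $s$.
\end{proof}

\end{document}
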